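# Provable Domain Generalization without Assumptions on the Observation Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** In domain generalization, a predictor is trained in some environments and deployed in others. For the Gaussian latent model of Rosenfeld et al. (2021), Wang et al. (2022) showed that two training environments suffice when the input is a linear function of the latent features. Real inputs are nonlinear, noisy and lossy. We determine how many environments are needed when the input comes from the latent features through an *arbitrary unknown channel*. Let $d$ be the dimension of the spurious features, and let the test environment shift their mean by at most $R$. For $1\ll R^2\ll d$ there is a sharp threshold at $(d/R^2)^{(1+o(1))R^2/2}$ environments. Above it, risk extrapolation on randomly shifted environments matches the best invariant predictor in every test environment. Below it, no learner can guarantee better than chance, however the training environments are chosen. For fixed $R$ and fixed accuracy, polynomially many environments suffice, with an exponent governed by a Poisson tail, whereas empirical risk minimization and GroupDRO need exponentially many. For learners that use finitely many samples, the lower bounds hold even when the observation map is injective and noiseless.

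## 1 Introduction

Many methods for domain generalization look for something that stays constant across the training environments. Invariant Risk Minimization (IRM) asks for a common optimal classifier (Arjovsky et al., 2019). Feature matching asks for a common feature distribution (Ganin et al., 2016), and risk extrapolation (REx) for a common risk (Krueger et al., 2021). All three raise the same question: how many environments must be seen before constancy on them implies constancy elsewhere? This number is called the *environment complexity*.

The question is well understood for linear data. In the model of Rosenfeld et al. (2021), IRM needs $d+1$ environments, where $d$ is the dimension of the spurious features. Invariant-feature Subspace Recovery (ISR) needs two (Wang et al., 2022). For nonlinear data, Arjovsky et al. left open how to define "general position" for environments. Rosenfeld et al. showed that IRM and REx can fail on distant test environments, and concluded that these methods offer no real improvement over empirical risk minimization (ERM). The known positive results restrict the map from latent features to inputs, and usually require it to be injective.

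In this work we place no restriction on that map. It may be nonlinear, random and many-to-one. The goal is to match the best invariant predictor, up to error $\varepsilon$, under every shift of size at most $R$ in the mean of the spurious features. Writing $E^*$ for the environment complexity, we prove
$$
E^*=(d/R^2)^{(1+o(1))R^2/2}\qquad\text{for } 1\ll R^2\ll d \text{ and any fixed }\varepsilon\in(0,\tfrac12).
$$
For fixed $R$, the attainable error falls in steps. With $d^{\alpha}$ environments, where $k<\alpha<k+1$ for an integer $k\ge1$, it is within a factor 6 of an explicit number $\varepsilon_k(R)$. The familiar count $d+1$ is the first step.

The upper bounds are attained by REx, using random environments and finite samples. The number of environments does not depend on the input dimension or on the size of the model. The lower bounds hold for all learners and all choices of training environments. In particular, the covariance shifts that give ISR its constant complexity do not help here. Along the way we give a notion of nonlinear general position under which IRM's constraint extends, approximately, to unseen environments for every measurable representation.

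## 2 Related Work

**Domain Generalization.** One line of work draws training and test environments from a common distribution and bounds the risk on an average or typical test environment (Blanchard et al., 2011; Eastwood et al., 2022; Dwork et al., 2025). Our guarantee covers every environment in a ball, which can be much larger than the region containing the training environments. Worst-case guarantees for linear data are given by Rosenfeld et al. (2021), Chen et al. (2022) and Wang et al. (2022, 2023). Zhou et al. (2026) study computational barriers, whereas our lower bounds are information-theoretic.

**Invariant Risk Minimization and Risk Extrapolation.** Ahuja et al. (2021) extend the linear theory of IRM to polynomial models, and Kamath et al. (2021) study when invariance generalizes on finite input spaces. The idea of extrapolating by affine combinations of environments is due to Krueger et al. (2021). The objective we analyze is the standard-deviation form of REx (Xie et al., 2020), so our contribution is its analysis. Thams et al. (2022) use Taylor expansions of the risk under exponential-family shifts of observed variables.

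**Nonlinear Identifiability.** Given exact distributions and a suitably regular injective mixing, latent variables can be identified from a number of environments linear in the number of latent statistics (Khemakhem et al., 2020; Lu et al., 2021; Kong et al., 2022). Theorem 3 shows that injectivity alone gives no finite-sample guarantee with so few environments.

**Techniques.** The steps at $d^k$ resemble those of kernel regression (Ghorbani et al., 2021), and our upper bound uses a similar split into low and high degrees. Hiding a moment-matching function along a random direction comes from statistical-query lower bounds (Diakonikolas et al., 2017). We need *exact* agreement on arbitrary training distributions, which amounts to a lower bound on a Kolmogorov width in $L^1$. Malykhin (2024) studies related widths in $L^p$, $p<2$, using higher-moment inequalities on the dual side.

## 3 Problem Setup

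**Notations.** We write $|\cdot|$ for the Euclidean norm. For a finite signed measure $\nu$, $\|\nu\|$ is its total mass $|\nu|(\mathbb R^d)$, and $\langle g,\nu\rangle=\int g\,d\nu$. Asymptotic statements refer to $d\to\infty$. The symbols $c,C$ denote positive constants that may depend on the parameters declared fixed.

**Data Model.** The label $y\in\{\pm1\}$ and the invariant features $z_c$ have an arbitrary joint law, the same in all environments. An environment is a probability measure $P$ on $\mathbb R^d$. In it, the spurious features and the input are generated by
$$
z_s=y(\mu_0+\omega),\qquad \omega\sim P\ \text{ independent of }(y,z_c),\qquad x\sim \mathsf K(\cdot\mid z_c,z_s).\tag{1}
$$
The base mean $\mu_0$ and the *channel* $\mathsf K$, an arbitrary Markov kernel, are unknown and common to all environments. The training environments are $P_1,\dots,P_E$. The test environments are $Q_\theta=\mathcal N(\theta,I_d)$ with $|\theta|\le R$.

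Rosenfeld et al. (2021) take $z_c$ Gaussian given $y$, $P_e=\mathcal N(\theta_e,\sigma_e^2I)$, and $x=f(z_c,z_s)$ with $f$ injective. Wang et al. (2022) take $f$ linear.

**Invariant Predictors.** Losses take values in $[0,1]$. We write $\mathcal R_e(h)$ and $\mathcal R_\theta(h)$ for the risks of a predictor $h$ under $P_e$ and $Q_\theta$. A predictor is *invariant* if the law of $h(x)$ given $(z_c,z_s)$ depends only on $z_c$. Its risk is then the same in all environments. For a class $\mathcal H$, let $\mathcal R_{\rm inv}$ be the infimum of the risks of its invariant members.

**Environment Complexity.** Consider the 0–1 loss. Let $E^*=E^*(d,R,\varepsilon)$ be the least $E$ for which some $P_1,\dots,P_E$ and some learner have the following property. For every class $\mathcal H$ of finite VC dimension, there is a sample size at which the learner's output $\hat h$ satisfies
$$
\mathbb E\,\mathcal R_\theta(\hat h)\le \mathcal R_{\rm inv}+\varepsilon\qquad\text{for all }|\theta|\le R\text{ and all models (1)}.
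$$
The output may be randomized and need not lie in $\mathcal H$.

**The Error Profile.** Our answers are expressed through a one-dimensional approximation problem. With $\xi\sim\mathcal N(0,1)$, put
$$
\varepsilon_k(R)=\max_{0\le\rho\le R}\ \min_{\deg p\le k}\ \mathbb E\,\big|e^{\rho\xi-\rho^2/2}-p(\xi)\big|\ \le 1.
$$

**Proposition 1.** *If $J$ is Poisson with mean $R^2/2$, then*
$$
\tfrac12\Pr(J=k+1)\ \le\ \varepsilon_k(R)^2\ \le\ \frac{2R^2}{\sqrt{k+1}}\Pr(J\ge k).
$$

For fixed $R>0$, it follows that $\log(1/\varepsilon_k)\sim\frac12k\log k$ and $\varepsilon_{k-1}/\varepsilon_k\to\infty$ as $k\to\infty$. If $R\to\infty$ and $k\ge(1+\delta)R^2/2$ for a fixed $\delta>0$, then $\varepsilon_k(R)\to0$. All proofs are in Appendix A.

## 4 Extrapolating Invariance

Whatever the channel, the mean of a bounded statistic of $(x,y)$ in environment $P$ equals $\langle g,P\rangle$, where $g(\omega)$ is the conditional mean of the statistic given $\omega$. If $|g|\le1$, then for all real weights $a_e$,
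$$
\Big|\langle g,Q_\theta\rangle-\sum_e a_e\langle g,P_e\rangle\Big|\le\Big\|Q_\theta-\sum_ea_eP_e\Big\|.\tag{2}
$$
The channel does not appear on the right. It therefore suffices to approximate each test environment by a signed combination of training environments. The learner never needs to know the weights.

### 4.1 Nonlinear General Position

Call $u_1,\dots,u_E\in\mathbb R^d$ *in general position of degree $k$* if no nonzero polynomial of degree at most $k$ vanishes at all of them. Almost every tuple of $E=\binom{d+k}{k}$ points has this property. For $k=1$ and $E=d+1$ it is affine independence, the condition used by ISR-Mean.

**Geometric Interpretation.** The environments form a curved surface $\theta\mapsto Q_\theta$ in the space of measures. ERM and GroupDRO (Sagawa et al., 2020) control the risk only on the convex hull of the training points. An invariance constraint extends to their linear span. For nearby points in general position of degree $k$, this span approximately contains all derivatives of the surface up to order $k$.

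The first theorem is not limited to (1). It allows any latent variable $\omega$ and any fixed kernel from $\omega$ to $(x,y)$, so the shifts may also act on causes of $y$.

**Theorem 1 (General position).** *Let $Q_0$ be any law of $\omega$, and let $T(\omega)\in\mathbb R^d$ satisfy $\mathbb E_{Q_0}e^{\langle\theta,T\rangle}\le e^{|\theta|^2/2}$ for all $\theta$. Put $dQ_\theta\propto e^{\langle\theta,T\rangle}dQ_0$. Let $P_e=Q_{tu_e}$, with the $u_e$ in general position of degree $k$, and let $\Delta_t=\sup_{|\theta|\le R}\inf_a\|Q_\theta-\sum_ea_eP_e\|$. Then*
$$
\limsup_{t\to0}\Delta_t\le2\Big(\frac{eR^2}{k+1}\Big)^{(k+1)/2}.
$$
*For $Q_\theta=\mathcal N(\theta,I)$, the limit superior is also at most $\varepsilon_k(R)$. For every channel, every $|\theta|\le R$, every predictor $h$ and every measurable representation $\Phi$:*

1. *(REx) If $\mathcal R_e(h)=c$ for all $e$, then $|\mathcal R_\theta(h)-c|\le\Delta_t$.*
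2. *(IRM) If $\Pr_e(y=1\mid\Phi)=w(\Phi)$ for all $e$, with $0\le w\le 1$, then $\mathbb E_\theta|\Pr_\theta(y=1\mid\Phi)-w(\Phi)|\le\Delta_t$.*
3. *(Feature matching) If $(\Phi(x),y)$ has the same law in all training environments, then its law under $Q_\theta$ is within total variation distance $\Delta_t$ of that law.*

### 4.2 Random Environments and Finite Samples

Theorem 1 uses vanishing shifts and exact constraints. We now allow random shifts of constant length and finite data. Let $\operatorname{mean}(h)$ and $\operatorname{sd}(h)$ be the mean and standard deviation of the list $\mathcal R_1(h),\dots,\mathcal R_E(h)$, both normalized by $1/E$.

> **Algorithm 1: Risk extrapolation**
>
> **Input:** $n$ samples from each environment, a class $\mathcal H$, a weight $\lambda$.
>
> **I.** Form the empirical risks $\widehat{\mathcal R}_e(h)$.
>
> **II.** Form the objective $\widehat F(h)=\widehat{\operatorname{mean}}(h)+\lambda\,\widehat{\operatorname{sd}}(h)$.
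>
> **III.** Return a mixture $\hat h$ of members of $\mathcal H$ with $\widehat F(\hat h)\le\inf_{\mathcal H}\widehat F+1/\sqrt{\log d}$.

**Global Convergence Guarantee.** Step III reduces to weighted ERM by a standard game argument, as in Agarwal et al. (2018). The standard deviation is the maximum of $\frac1E\sum_eb_e(\widehat{\mathcal R}_e-\widehat{\operatorname{mean}})$ over $\frac1E\sum_e b_e^2\le1$. Update $b$ by online gradient ascent, and answer each $b$ with a best response from $\mathcal H$. For the 0–1 loss, a negative weight amounts to flipping labels. The average regret after $N$ rounds is at most $\lambda/\sqrt N$ (Zinkevich, 2003). Hence the uniform mixture of $\lceil\lambda^2\log d\rceil$ responses completes step III.

**Polynomial Environment Complexity.** The next theorem treats fixed and growing radii together.

**Theorem 2 (Upper bound).** *Fix $r>0$. Let $0<\tau\le r/\sqrt d$, and let $P_e=Q_{\theta_e}$ with independent $\theta_e\sim\mathcal N(0,\tau^2I)$. Suppose $E\le e^{d/10}$ and that one of the following holds.*

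- *(A) $k\ge1$ and $R$ are fixed, and $E\ge d^k\log^2d$.*
- *(B) $R\to\infty$, $R^2=o(d)$, and $\log E\ge(1+\delta)\frac{R^2}2\log\frac d{R^2}$ for a fixed $\delta>0$. In this case put $k=\lceil(1+\delta/2)R^2/2\rceil$, so that $\varepsilon_k(R)=o(1)$.*

*Let $\lambda\ge3(4/\tau)^k$. With probability $1-o(1)$ over the shifts, simultaneously for all models (1) and all predictors $h$,*
$$
\sup_{|\theta|\le R}|\mathcal R_\theta(h)-\operatorname{mean}(h)|\le\lambda\operatorname{sd}(h)+\varepsilon_k(R)+o(1).\tag{3}
$$
*For the 0–1 loss, a class of VC dimension $V$, and $n\ge\lambda^2(V+\log E)\log d$, Algorithm 1 satisfies, with probability $1-o(1)$,*
$$
\sup_{|\theta|\le R}\mathcal R_\theta(\hat h)\le\inf_{h\in\mathcal H}\{\operatorname{mean}(h)+\lambda\operatorname{sd}(h)\}+\varepsilon_k(R)+o(1)\le\mathcal R_{\rm inv}+\varepsilon_k(R)+o(1).\tag{4}
$$

In case (A) with $\tau=r/\sqrt d$, the numbers of environments, samples and ERM calls can all be taken polynomial in $d$ and $V$.

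**Comparison with ERM and GroupDRO.** In the same setting, these methods need exponentially many environments. Take $\mu_0=(R/2,0,\dots,0)$, $z_c\sim\mathcal N(yR/4,1)$ and $x=(\operatorname{sign}z_c,\operatorname{sign}z_{s,1})$, and let $\mathcal H$ consist of the two coordinates of $x$. Except with probability $2Ee^{-R^2d/(32r^2)}$, all $|\theta_{e,1}|$ are below $R/4$. The spurious coordinate is then better in every training environment, so both methods select it. At $\theta=(-R,0,\dots,0)$ it is worse than chance.

## 5 Lower Bounds

### 5.1 Arbitrary Training Environments

In the hard instance the learner sees two bits, each of which predicts the label equally well in every training environment. One is invariant, and the other degrades in the test environment.

**Theorem 3 (Lower bound).** *Let $P_1,\dots,P_E$ be any probability measures on $\mathbb R^d$. Fix $\delta\in(0,1)$, and suppose that one of the following holds.*

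- *(A) $k\ge0$ and $R>0$ are fixed, and $E\le d^{k+1-\delta}$. Put $q=1/3$ and $\Gamma=\varepsilon_k(R)/6$.*
- *(B) $R\to\infty$, $R^2=o(d)$, and $\log E\le(1-\delta)\frac{R^2}2\log\frac d{R^2}$. Fix any $q\in(0,\frac12)$ and put $\Gamma=\frac12-q$.*

*For every $\mu_0$ there are Gaussian invariant features, a shift $|\theta|\le R$, and two deterministic observation maps into $\{\pm1\}^2$ with the following properties. The two maps give identical training distributions. Under each map, one coordinate is an invariant classifier with error $q+o(1)$. Every learner has expected error at least $q+\Gamma-o(1)$ in $Q_\theta$ under one of the maps. Moreover:*

1. *If $|\mu_0|$ is large enough, depending on the $P_e$, the invariant coordinate can be taken to be the optimal classifier based on $z_c$.*
2. *In either version, against a learner that uses at most $n$ samples, for any finite $n$, the maps can be made injective by appending two real coordinates.*

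Theorems 2 and 3, with Proposition 1, determine the environment complexity.

**Corollary 1.** *The following hold for arbitrary channels, and also when the channel is required to be a deterministic injective map.*

1. *For fixed $\varepsilon\in(0,\frac12)$, $R\to\infty$ and $R^2=o(d)$,*
$$\log E^*=(1+o(1))\,\frac{R^2}2\log\frac d{R^2}.$$
2. *For fixed $R$, $k\ge1$ and $\varepsilon_k(R)<\varepsilon<\varepsilon_{k-1}(R)/6$, we have $E^*=d^{k+o(1)}$.*
3. *For fixed $R$, the upper and lower limits of $\log E^*/\log d$ as $d\to\infty$ are both asymptotic to $2\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$.*

### 5.2 A Channel Fixed in Advance

The definition of $E^*$ asks for training environments that work for all channels, so the channel in Theorem 3 may depend on them. If the channel is chosen before the environments are drawn, at least half of the exponent remains.

**Theorem 4.** *Fix $k\ge0$ and $R,\delta>0$. Let $E\le d^{(k+1)/2-\delta}$, and let $P_e=Q_{\theta_e}$ with independent $\theta_e\sim\mathcal N(0,I/d)$. Take $z_c=y$ uniform. There are a shift $|\theta|\le R$ and a random channel with finitely many outputs, independent of the $\theta_e$, such that:*

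1. *With probability $1-o(1)$, some randomized classifier has error within $2^{-d}$ of $\frac12-\varepsilon_k(R)/48$ in every environment.*
2. *Every learner has expected error at least $\frac12-o(1)$ in $Q_\theta$, even given the $\theta_e$ and the exact training distributions.*

The risk of the classifier in part 1 is constant only up to $2^{-d}$. The first inequality in (4) covers such classifiers.

## 6 Conclusion

We have determined the environment complexity of the Gaussian latent model when nothing is assumed about how inputs arise from latent features. It is polynomial for bounded shifts, has a sharp threshold for shifts between a constant and $\sqrt d$, and is attained by risk extrapolation. Invariance penalties can therefore improve exponentially on ERM even for fully nonlinear data. The constant complexity of the linear case, however, does not survive.

The upper bounds use overlapping training environments and access to weighted ERM. The lower bounds use irregular observation maps, and stronger assumptions on the map or on the model class can reduce the count. We leave open whether the factor two between the exponents of Theorems 3 and 4 is real.

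## A Proof

We use the following standard results.

- **(F1) Gaussian hypercontractivity.** A polynomial $p$ of degree $k$ satisfies $\|p\|_s\le(s-1)^{k/2}\|p\|_2$ for $s\ge2$. By Hölder's inequality, also $\|p\|_2\le3^k\|p\|_1$.
- **(F2) Oliveira (2016).** Let $u_1,\dots,u_E\in\mathbb R^N$ be i.i.d., with $\mathbb Euu^\top=I$ and $\mathbb E\langle c,u\rangle^4\le L|c|^4$ for all $c$. If $E\ge CL(N+\log(2/\beta))$, then $\sum_eu_eu_e^\top\succeq(E/2)I$ with probability at least $1-\beta$.
- **(F3) Rudelson (1999).** Let $v_1,\dots,v_E$, $E\ge2$, be i.i.d. in a Hilbert space with $\|v_e\|^2\le B$. Then $\mathbb E\|\sum_ev_e\otimes v_e\|\le2E\|\mathbb Ev\otimes v\|+CB\log E$. This form follows by symmetrizing and applying Rudelson's lemma in the span of the $v_e$.
- **(F4) Matrix Chernoff (Tropp, 2012).** Let $X_j$ be independent $N\times N$ matrices with $0\preceq X_j\preceq BI$ and $\sum_j\mathbb EX_j\succeq\mu I$. Then $\sum_jX_j\succeq(\mu/2)I$ except with probability $Ne^{-\mu/(8B)}$.

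### A.1 Proof of Proposition 1

Let $\phi_j$ be the Hermite functions, orthonormal in $L^2(\mathbb R,dx)$. The first $k+1$ of them span the functions $p(x)e^{-x^2/2}$ with $\deg p\le k$. They satisfy $(x^2-\partial^2)\phi_j=(2j+1)\phi_j$ and $|\phi_j|\le\pi^{-1/4}$ (Indritz, 1961). By their generating function, the density of $\mathcal N(\rho,1)$ equals $\sum_jc_j\phi_j$, where
$$
c_j^2=\frac{\Pr(J_\rho=j)}{2\sqrt\pi},\qquad J_\rho\sim\mathrm{Poisson}(\rho^2/2).
$$
The inner minimum defining $\varepsilon_k$ is the $L^1(dx)$ distance from this density to the span of $\phi_0,\dots,\phi_k$. Testing against $\pi^{1/4}\phi_{k+1}$ at $\rho=R$ gives the lower bound.

For the upper bound, let $g=\sum_{j>k}c_j\phi_j$. Cauchy–Schwarz with the weight $1+x^2/(k+1)$ gives
$$
\|g\|_1^2\le\pi\sqrt{k+1}\sum_{j>k}\Big(1+\frac{2j+1}{k+1}\Big)c_j^2\le\frac{4\pi}{\sqrt{k+1}}\sum_{j>k}jc_j^2=\frac{\sqrt\pi\,\rho^2}{\sqrt{k+1}}\Pr(J_\rho\ge k).
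$$
The right side increases with $\rho$. ∎

### A.2 Proof of Theorem 1

By general position, for each multi-index $\alpha$ of degree at most $k$ there are weights $a^\alpha_e$ with $\sum_ea_e^\alpha u_e^\beta=\alpha!\,\mathbf 1\{\beta=\alpha\}$ for all $|\beta|\le k$. Taylor's formula gives
$$
t^{-|\alpha|}\sum_ea^\alpha_e\,e^{t\langle u_e,T\rangle}=T^\alpha+O(t^{k+1-|\alpha|})\quad\text{in }L^1(Q_0).
$$
So, as $t\to0$, every measure $p(T)Q_0$ with $\deg p\le k$ is a limit of combinations of the $P_e$. The set $\{Q_\theta:|\theta|\le R\}$ is compact, and the distance to a subspace is 1-Lipschitz. Therefore
$$
\limsup_{t\to0}\Delta_t\le\sup_{|\theta|\le R}\ \inf_{\deg p\le k}\|Q_\theta-p(T)Q_0\|.
$$
In the Gaussian case, polynomials in $\langle\theta,\omega\rangle$ bound this by $\varepsilon_k(R)$.

In general, put $X=\langle\theta,T\rangle$. The hypothesis forces $\mathbb EX=0$, so $\mathbb Ee^X\ge1$. The Taylor polynomial of $e^X/\mathbb Ee^X$ then has error at most
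$$
\mathbb E\sum_{j>k}\frac{|X|^j}{j!}\le s^{-(k+1)}\mathbb Ee^{s|X|}\le2s^{-(k+1)}e^{s^2R^2/2}\qquad(s\ge1).
$$
Take $s^2=(k+1)/R^2$. If this is less than 1, the claim is trivial because $\Delta_t\le1$.

For the three consequences, apply (2) to a statistic that is bounded by 1 and has mean zero in all training environments. In part 1, use the loss minus $c$. In part 2, use $(\mathbf 1\{y=1\}-w(\Phi))$ times the sign of $\Pr_\theta(y=1\mid\Phi)-w(\Phi)$. In part 3, use the indicator of an event minus its common training probability. ∎

### A.3 Proof of Theorem 2

We construct weights $a=a(\theta)$ such that, uniformly over $|\theta|\le R$,
$$
\sqrt E\,|a|\le\lambda,\qquad\Big\|Q_\theta-\sum_ea_eP_e\Big\|\le\varepsilon_k(R)+o(1).\tag{5}
$$

**Step 1: Expand around the pooled distribution.** Write $\theta_e=\tau G_e$, and put
$$\gamma=\mathcal N(0,(1+\tau^2)I),\qquad \varrho=\tau/\sqrt{1+\tau^2},\qquad \tilde\omega=\omega/\sqrt{1+\tau^2}.$$
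Let $H_\alpha$ be the orthonormal Hermite polynomials. Mehler's formula gives
$$
L_e:=\frac{dP_e}{d\gamma}=\sum_\alpha\varrho^{|\alpha|}H_\alpha(G_e)H_\alpha(\tilde\omega),\qquad \sum_\alpha t^{|\alpha|}H_\alpha(G)^2=(1-t^2)^{-d/2}e^{t|G|^2/(1+t)}.
$$
The second sum is at most $e^{3td}$ when $t\le\frac12$ and $|G|^2\le2d$. Since $\Pr(|G|^2>2d)\le e^{-0.15d}$, all the $G_e$ satisfy $|G_e|^2\le2d$ with probability $1-o(1)$.

By Pinsker's inequality, $\|Q_\theta-\mathcal N(\theta,(1+\tau^2)I)\|\le\tau^2\sqrt d=o(1)$. The definition of $\varepsilon_k$ therefore gives a polynomial $p=\sum_{|\alpha|\le k}c_\alpha H_\alpha(\tilde\omega)$ with
$$
\|Q_\theta-p\gamma\|\le\varepsilon_k(R)+o(1),\qquad\|p\|_{L^1(\gamma)}\le2.
$$
By (F1), $|c|\le2\cdot3^k$.

**Step 2: Match the low degrees exactly.** Choose parameters $m\ge k$ and $t$ as follows.

- In case (A), let $m=k$ and $t=r^2/d$.
- In case (B), let $\Lambda=\log(d/k)\to\infty$, $m=k+\lceil k/\sqrt\Lambda\rceil$ and $t=k/d$. Here $\log E\ge(1+c)k\Lambda$ for some $c>0$.

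In both cases $\varrho^2\le t\le\frac12$ for large $d$.

The vectors $u_e=(H_\alpha(G_e))_{|\alpha|\le m}$ satisfy (F2) with $N=\binom{d+m}m$ and $L=9^m$. In case (A), $LN=O(d^k)$. In case (B), $LN\le e^{(1+o(1))k\Lambda}$. Hence $\sum_eu_eu_e^\top\succeq(E/2)I$ with probability $1-o(1)$.

Set $c_\alpha=0$ for $k<|\alpha|\le m$. Let $a$ be the least-norm solution of $\sum_ea_eu_e=(\varrho^{-|\alpha|}c_\alpha)_{|\alpha|\le m}$. Then
$$
|a|^2\le8\cdot9^k\varrho^{-2k}/E\le\lambda^2/E.
$$

**Step 3: Bound the high degrees.** Let $v_e$ be the part of $L_e$ of degree greater than $m$. By construction, $\sum_ea_eL_e-p=\sum_ea_ev_e$. The operator $\mathbb Ev_e\otimes v_e$ is diagonal and has norm $\varrho^{2m+2}$. When $|G_e|^2\le2d$, Step 1 gives
$$\|v_e\|_{L^2(\gamma)}^2\le(\varrho^2/t)^ke^{3td}.$$
Put $\bar v_e=v_e\mathbf 1\{|G_e|^2\le2d\}$. On the events of Steps 1 and 2, for all $\theta$ at once,
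$$
\Big\|\sum_ea_ev_e\Big\|^2_{L^2(\gamma)}\le Z:=\frac{8\cdot9^k}{E\varrho^{2k}}\Big\|\sum_e\bar v_e\otimes\bar v_e\Big\|.
$$
By (F3),
$$
\mathbb EZ\le C\,9^k\Big(t^{m+1-k}+t^{-k}e^{3td}\,\frac{\log E}E\Big).
$$
In case (A) this is $O(1/\log d)$. In case (B) it is at most $C9^k\big(e^{-k\sqrt\Lambda}+e^{k\Lambda+3k}(\log E)/E\big)=o(1)$. Markov's inequality now proves (5).

**Step 4: Conclude.** Apply (2) to the loss of $h$ minus $\operatorname{mean}(h)$. By Cauchy–Schwarz,
$$\Big|\sum_ea_e(\mathcal R_e(h)-\operatorname{mean}(h))\Big|\le\sqrt E\,|a|\operatorname{sd}(h).$$
Together with (5), this gives (3).

By the VC inequality and a union bound, with probability at least $1-1/E$ all empirical risks are within $\zeta=C\sqrt{(V+\log E)/n}$ of the true risks. The same then holds for mixtures. The objective $\widehat F$ therefore differs from its population value by at most $(1+\lambda)\zeta=o(1)$. Applying (3) to $\hat h$ gives the first inequality of (4). The second holds because invariant predictors have $\operatorname{sd}(h)=0$. ∎

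### A.4 Proof of Theorem 3

Let $u,v$ be independent uniform unit vectors in $\mathbb R^d$. The density of $\sqrt{d-3}\,\langle u,v\rangle$ is proportional to
$$
W(x)=\big(1-x^2/(d-3)\big)_+^{(d-3)/2}.
$$
Call $\psi:\mathbb R\to[-q,1-q]$ a *witness of degree $k$* if $\int\psi pW\,dx=0$ for all polynomials $p$ of degree at most $k$. For such a function, put
$$\psi_v(\omega)=\psi\big(\sqrt{d-3}\,\langle v,\omega\rangle/|\omega|\big).$$
Its *value at radius $\rho$* is $\langle\psi_v,Q_{\rho v}\rangle$, which does not depend on $v$.

The first lemma turns a witness into a function that is exactly invisible to any given training environments.

**Lemma 1.** *Fix $q\in(0,\frac12]$ and $\delta\in(0,1)$, and let $K=k+1=o(d)$. Let $\psi$ be a witness of degree $k$ with value $\Delta$ at radius $\rho$. Let $S$ be a space of finite signed measures on $\mathbb R^d$ of dimension $D\le(d/K)^{(1-\delta)K}$. Then there are a unit vector $v$ and a function $\Psi:\mathbb R^d\to[-q,1-q]$ with*
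$$
\langle\Psi,\nu\rangle=0\ \text{ for all }\nu\in S,\qquad\langle\Psi,Q_{\rho v}\rangle\ge\Delta-o(1).
$$

*Proof.* **Step 1: An operator bound.** Fix $s=\lceil4/\delta\rceil$ and put $\vartheta=2s^2K/d=o(1)$. For functions on the sphere, define $(\mathsf Bg)(u)=\mathbb E_v\,g(v)\psi_v(u)$. We claim that
$$
\|\mathsf Bg\|_s\le3\vartheta^{K/2}\|g\|_2.\tag{6}
$$
Let $N_l=\binom{d+l-2}l+\binom{d+l-3}{l-1}$ be the dimension of the spherical harmonics of degree $l$. It increases with $l$, and $N_l\ge(d/2l)^l$. By the Funk–Hecke formula, $\mathsf B$ multiplies these harmonics by a scalar $b_l$. We have $b_l=0$ for $l\le k$, and $\sum_lN_lb_l^2=\mathbb E\psi_v(u)^2\le1$.

A spherical harmonic $Y$ of degree $l$ satisfies $\|Y\|_s\le s^{l/2}\|Y\|_2$. To see this, apply (F1) to its homogeneous extension, and note that the radial factor has $L^s$ norm at least its $L^2$ norm. So the degrees $K\le l<sK$ contribute at most
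$$\sum_{K\le l<sK}(s^l/N_l)^{1/2}\le\sum_{l\ge K}\vartheta^{l/2}\le2\vartheta^{K/2}$$
to the operator norm.

The part of $\mathsf B$ on degrees $l\ge sK$ has $L^2\to L^2$ norm at most $N_{sK}^{-1/2}$. Its $L^2\to L^\infty$ norm is $(\sum_{l\ge sK}N_lb_l^2)^{1/2}\le1$. By Hölder's inequality, its $L^2\to L^s$ norm is at most $N_{sK}^{-1/s}\le\vartheta^{K/2}$. This proves (6).

**Step 2: Duality.** Define the sublinear functional
$$
\mathsf N(\nu)=\sup_{-q\le g\le1-q}\langle g,\nu\rangle=(1-q)\|\nu_+\|+q\|\nu_-\|.
$$
For each $v$, choose measurably a minimizer $\nu_v\in S$ of $\mathsf N(Q_{\rho v}-\nu)$, and call the minimum $m(v)$. Since $m(v)\le1$, we have $\|\nu_v\|\le2/q$.

The linear functional $\nu+tQ_{\rho v}\mapsto t\,m(v)$, for $\nu\in S$ and $t\in\mathbb R$, is dominated by $\mathsf N$. Extend it by Hahn–Banach to $L^1$ of a measure dominating $S$ and $Q_{\rho v}$. The extension is integration against a function $\Psi$ with values in $[-q,1-q]$. This function annihilates $S$ and satisfies $\langle\Psi,Q_{\rho v}\rangle=m(v)$. It therefore suffices to show that $\mathbb E_vm(v)\ge\Delta-o(1)$.

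**Step 3: Remove the set on which $S$ concentrates.** Let $\bar Q=\mathbb E_vQ_{\rho v}$. Under $\bar Q$, the direction $\omega/|\omega|$ is uniform. By Auerbach's lemma, $S$ has a basis $\nu^1,\dots,\nu^D$ of unit norm in which every $\nu\in S$ has coordinates at most $\|\nu\|$ in absolute value.

Fix $M>1$. Obtain $\Omega$ from $\mathbb R^d$ by deleting a $\bar Q$-null set carrying the singular part of $\sum_i|\nu^i|$, and the set where the density of $\sum_i|\nu^i|$ with respect to $\bar Q$ exceeds $MD$. Then $\bar Q(\Omega^c)\le1/M$.

On $\Omega$, the density of any $\nu\in S$ has $L^\infty$ norm at most $MD\|\nu\|$ and $L^1(\bar Q)$ norm at most $\|\nu\|$. Hölder's inequality gives, for every $g$,
$$
|\langle\mathbf 1_\Omega g,\nu\rangle|\le(MD)^{1/s}\|\nu\|\,\|g\|_{L^s(\bar Q)}.\tag{7}
$$
The function $\mathbf 1_\Omega\psi_v$ takes values in $[-q,1-q]$, so it is admissible in the definition of $\mathsf N$. Hence
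$$
\mathbb E_vm(v)\ge\Delta-\frac1M-\mathbb E_v\langle\mathbf 1_\Omega\psi_v,\nu_v\rangle.\tag{8}
$$

**Step 4: Use the dimension of $S$.** Write $\nu_v=\sum_ic_i(v)\nu^i$. Let $\pi_v(\cdot)$ be the kernel of the orthogonal projection onto the span of the functions $c_i$ in $L^2$ of the sphere. Then $c_i=\mathbb E_v[c_i(v)\pi_v]$ and $\mathbb E_v\|\pi_v\|_2^2\le D$. Regarding functions on the sphere as functions of $\omega/|\omega|$, we have
$$
\mathbb E_v\langle\mathbf 1_\Omega\psi_v,\nu_v\rangle=\sum_i\langle\mathbf 1_\Omega\mathsf Bc_i,\nu^i\rangle=\mathbb E_v\langle\mathbf 1_\Omega\mathsf B\pi_v,\nu_v\rangle.
$$
By (6) and (7), its absolute value is at most
$$
\frac6qM^{1/s}D^{1/2+1/s}\vartheta^{K/2}\le\frac6qM^{1/s}\big(2s^2(K/d)^{\delta/2}\big)^{K/2}=o(1).
$$
Here we used $(1-\delta)(1+2/s)\le1-\delta/2$. Substitute this in (8). Since $M$ was arbitrary, the lemma follows. ∎

**Lemma 2.** *In case (A) of Theorem 3, there is a witness of degree $k$ with value $\varepsilon_k(R)/3-o(1)$ at some radius $\rho\le R$. In case (B), there is a witness of degree $k=\lfloor(1-\delta/2)R^2/2\rfloor$ with value $1-q-o(1)$ at radius $R$.*

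*Proof.* **Case (A).** Let $\rho$ and $p$ attain $\varepsilon_k(R)$. Since $\varepsilon_k(R)>0$, we have $\rho>0$. The residual $e^{\rho x-\rho^2/2}-p(x)$ has a positive derivative of order $k+1$, so it has finitely many zeros. Let $\psi^\circ$ be its sign. First-order optimality of $p$ gives, for $\xi\sim\mathcal N(0,1)$,
$$
\mathbb E\,\psi^\circ(\xi)\xi^j=0\quad(0\le j\le k),\qquad\mathbb E\,\psi^\circ(\rho+\xi)=\varepsilon_k(R).\tag{9}
$$
We have $W\le e^{-x^2/2}$ and $W\to e^{-x^2/2}$ pointwise. So $\int\psi^\circ x^jW\to0$ for $j\le k$.

Cancel these moments exactly by subtracting $\chi$, a polynomial of degree at most $k$ times $\mathbf 1_{[-1,1]}$. The Gram matrix of this linear system converges to an invertible matrix, so $\|\chi\|_\infty\to0$. Then $(\psi^\circ-\chi)/(3+3\|\chi\|_\infty)$ is a witness.

Under $Q_{\rho v}$, the variable $\sqrt{d-3}\,\langle v,\omega\rangle/|\omega|$ converges in law to $\mathcal N(\rho,1)$. Since $\psi^\circ$ has finitely many discontinuities, the value tends to $\varepsilon_k(R)/3$.

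**Case (B).** Put $b^2=(1-\delta/4)R^2$, so that $b^2\ge2(1+c)k$. We first show that weighted polynomials of degree at most $k$ have little mass outside $[-b,b]$, a classical phenomenon (Mhaskar and Saff, 1984).

For $0<\beta<1$ and $t=(1-\beta)/(1+\beta)$, Mehler's formula reads
$$\sum_jt^j\phi_j(x)^2=(\pi(1-t^2))^{-1/2}e^{-\beta x^2}.$$
Hence $|\phi_j(x)|\le C\exp(k\operatorname{artanh}\beta-\beta x^2/2)$ for $j\le k$. Fix $\beta$ so small that $\operatorname{artanh}\beta<(1+c/2)\beta$. If $g=pe^{-x^2/2}$ with $\deg p\le k$, its coefficients in the basis $\phi_j$ are at most $\|g\|_1$ in absolute value. Summing and integrating gives, for large $k$,
$$\int_{|x|>b}|g|\le e^{-c'k}\|g\|_1.$$

Now $W\le e^{-x^2/2}$ everywhere, and $W\ge e^{-x^2/2-b^4/d}$ on $[-b,b]$ for large $d$. Since $b^4/d=o(k)$, it follows that
$$
\int_{|x|>b}|p|W\le o(1)\int_{|x|\le b}|p|W\qquad\text{uniformly over }\deg p\le k.
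$$
By Hahn–Banach, there is a function $\chi$ supported on $[-b,b]$, with $\|\chi\|_\infty=o(1)$, such that $\int\chi pW=(1-q)\int_{x>b}pW$ for all these $p$. Then $(1-q)\mathbf 1\{x>b\}-\chi$ is a witness.

Under $Q_{Rv}$ we have $\sqrt{d-3}\,\langle v,\omega\rangle/|\omega|=R(1+o_P(1))$. This exceeds $b$ with probability $1-o(1)$, so the value is $1-q-o(1)$. ∎

**The two observation maps.** Let $\iota(\omega)=-2\mu_0-\omega$. Let $S$ be spanned by the $P_e$ and their images under $\iota$. Its dimension is at most $2E$. In both cases this satisfies the hypothesis of Lemma 1, with the degree from Lemma 2 and a smaller fixed $\delta$.

Note that $2\Gamma\le1-2q$. After multiplying $\Psi$ by a factor at most 1, the lemmas give $|\theta|\le R$ and a function $\Psi$ with values in $[-q,1-q]$ that annihilates $S$ and satisfies $\langle\Psi,Q_\theta\rangle=2\Gamma-o(1)$.

Let $y$ be uniform and $z_c\sim\mathcal N(y(d,0),I_2)$. Then $a=\operatorname{sign}z_{c,1}$ equals $y$ with probability $1-o(1)$. The coordinate $z_{c,2}$ is independent of everything else. We extract from it all the independent uniform variables used below, so that the maps are deterministic.

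Obtain $x_1$ by flipping $a$ with probability $q$. Obtain $x_2$ by flipping $a$, independently, with probability $q+\Psi(az_s-\mu_0)$. The two maps output $(x_1,x_2)$ and $(x_2,x_1)$. The bit $x_1$ is a function of $z_c$, so it is invariant, and its error is $q+o(1)$.

The argument $az_s-\mu_0$ equals $\omega$ if $a=y$, and $\iota(\omega)$ otherwise. So in every training environment, given $(y,a)$, the two flips are independent and each has probability exactly $q$. The two maps therefore give identical training distributions. In $Q_\theta$, the error of $x_2$ is $q+2\Gamma+o(1)$.

**The learner's error.** The learner's output has the same law under both maps. Write its mean prediction at the input $(b_1,b_2)$ as
$$c_0+c_1b_1+c_2b_2+c_3b_1b_2\in[-1,1].$$
Comparing the inputs $(1,1)$ and $(-1,-1)$ shows that $|c_1+c_2|\le1$.

Since $(yx_1,yx_2)$ is independent of $y$, the terms with $c_0$ and $c_3$ are uncorrelated with $y$. Averaged over the two maps, the correlation of the prediction with $y$ in $Q_\theta$ is
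$$
(c_1+c_2)\,\frac{\mathbb Eyx_1+\mathbb Eyx_2}2\le1-2q-2\Gamma+o(1).\tag{10}
$$
So the average error is at least $q+\Gamma-o(1)$.

**Part 1.** Construct $\Psi$ and $\theta$ from $S=\operatorname{span}\{P_e\}$, which does not depend on $\mu_0$. Multiply $\Psi$ by $1-1/d$, so that $q+\Psi$ takes values in $[2\kappa,1-2\kappa]$, where $\kappa=q/(2d)$.

Let $A=\{\omega:\langle\mu_0,\omega+\mu_0\rangle>0\}$, which contains the open ball of radius $|\mu_0|$ about the origin. Since $S$ is finite-dimensional, for large $|\mu_0|$ we have $|\nu|(A^c)\le\kappa\|\nu\|$ for all $\nu\in S$, and also $Q_\theta(A^c)\le\kappa$.

Define $\ell_0=q+\Psi$ on $A$. Extend it to $\mathbb R^d$ so that $\ell_0+\ell_0\circ\iota=1$, with value $\frac12$ on the boundary of $A$. For $\nu\in S$,
$$
|\langle\ell_0-q,\nu\rangle|\le\kappa\|\nu\|,\qquad\|(\nu-\iota_\#\nu)|_A\|\ge(1-2\kappa)\|\nu\|.
$$
Hahn–Banach therefore gives a function $\chi$ on $A$, bounded by $2\kappa$, such that $\int_A\chi\,d(\nu-\iota_\#\nu)=\langle\ell_0-q,\nu\rangle$ for all $\nu\in S$. Extend it so that $\chi\circ\iota=-\chi$, with value 0 on the boundary. Then $\ell=\ell_0-\chi$ takes values in $[0,1]$ and satisfies
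$$
\ell+\ell\circ\iota=1,\qquad\langle\ell,P_e\rangle=q,\qquad\langle\ell,Q_\theta\rangle=q+2\Gamma+o(1).
$$
Let $x_2=-1$ with probability $\ell(z_s-\mu_0)$, and $x_2=1$ otherwise. For either label, its error probability given $\omega$ is $\ell(\omega)$. Choose the mean of $z_{c,1}$ so that the optimal classifier $x_1=\operatorname{sign}z_{c,1}$ has error exactly $q$. In every training environment the two bits err independently with probability $q$, so (10) applies again.

**Part 2.** Let $b$ be a Borel injection of the latent space into $[0,1)$. Let $U$ be a further independent uniform variable extracted from $z_{c,2}$. Draw pads $\eta_0,\dots,\eta_{N-1}$ independently and uniformly from $[0,1)$, and append to $x$ the pair
$$
\big(U,\ \ b(z_c,z_s)+\eta_{\lfloor NU\rfloor}\bmod1\big).
$$
For every choice of pads, the resulting map is injective.

Except with probability $(n+1)^2/N$, the $n$ training points and the test point use distinct pads. Averaged over the pads, their joint law is therefore within $(n+1)^2/N$ in total variation of the law in which the appended coordinates are independent noise. Such noise only randomizes the learner, so (10) still holds. Take $N=d(n+1)^2$, and fix pads for which the expected error is at least its average. ∎

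### A.5 Proof of Theorem 4

Take $\rho$ and $\psi^\circ$ from (9), and put $\Delta=\varepsilon_k(R)$ and $\theta=(\rho,0,\dots,0)$. Write $\psi(\omega)=\psi^\circ(\omega_1)$ and $s_e=\langle\psi,P_e\rangle$. By (9), $\psi^\circ$ has no Hermite component of degree at most $k$. Hence $|s_e|\le2|\theta_{e,1}|^{k+1}$, and
$$
\mathbb E|s|^2\le CEd^{-(k+1)}.\tag{11}
$$
We hide the vector $s$ behind noise whose law does not depend on the shifts.

**Step 1: Masks.** Let $\gamma=Q_0$ and $L_u=dQ_u/d\gamma$. The set $\{L_u:|u|\le2\}$ is compact in $L^2(\gamma)$. So there is a finite partition of $\mathbb R^d$ into cells of positive measure whose conditional expectations $\bar L_u$ satisfy $\|\bar L_u-L_u\|_2\le d^{-k-2}$ for all $|u|\le2$.

Put $M=\lceil Ed^\delta\rceil$. Draw independent cells $A_1,\dots,A_M$, each with probability equal to its $\gamma$-measure. Draw independent $\zeta_j\sim\mathcal N(0,1/\log^2d)$, conditioned on $[-1,1]$. A *mask* is the random function
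$$
\pi=\frac1M\sum_{j=1}^M(1+\zeta_j)\frac{\mathbf 1_{A_j}}{\gamma(A_j)}.
$$
It is nonnegative, has mean 1 at every point, and satisfies $\langle\pi,Q_u\rangle=\frac1M\sum_j(1+\zeta_j)\bar L_u(A_j)$.

**Step 2: A mask hides $s$.** With probability $1-o(1)$, we have $\frac12\le|\theta_e|^2\le2$ and $|\langle\theta_e,\theta_{e'}\rangle|\le d^{-1/3}$ for all $e\ne e'$. Condition on such shifts.

The Gram matrix of the $L_{\theta_e}$ has entries $\exp\langle\theta_e,\theta_{e'}\rangle$. By the Schur product theorem, it dominates the matrix with entries $\langle\theta_e,\theta_{e'}\rangle^l/l!$ for $l=3(k+2)$. That matrix is diagonally dominant, and is at least $cI$. Replacing $L$ by $\bar L$ changes the Gram matrix by $O(Ed^{-k-2})=o(1)$ in operator norm.

Put $X_j=(\bar L_{\theta_e}(A_j))_{e\le E}$. Each fixed moment of each coordinate is bounded independently of $d$. So discarding the event $|X_j|^2>Ed^{\delta/2}$ changes $\mathbb EX_jX_j^\top$ by $o(1)$. By (F4), $\frac1M\sum_jX_jX_j^\top\succeq c'I$ with probability $1-o(1)$.

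Removing the conditioning on the $\zeta_j$ costs $o(1)$ in total variation. Given the cells, the vector $(\langle\pi,P_e\rangle)_e$ is then Gaussian, with covariance at least $c'I/(M\log^2d)$. Translating it by $s$ changes its law by at most $C|s|\sqrt M\log d$ in total variation. By (11), the square of this bound has expectation $O(d^{-\delta}\log^2d)$.

Thus the laws of $(\langle\pi,P_e\rangle)_e$ and $(\langle\pi,P_e\rangle+s_e)_e$, given the shifts, have expected total variation distance $o(1)$.

**Step 3: The channel.** For $i\le N$, draw independent masks $\pi_i,\pi_i'$ and independent fair bits $t_i\in\{0,1\}$. Since $z_c=y$, the channel can compute $y$ and $\omega$. It outputs
$$
(i,y)\ \text{ with probability }\ \frac{\pi_i(\omega)+1+\Delta/2}{6N},\qquad(i,-y)\ \text{ with probability }\ \frac{\pi_i'(\omega)+1+t_i\psi(\omega)}{6N},
$$
and an erasure symbol otherwise.

Masks are bounded and constant on each of finitely many cells. For fixed $d$, their averages therefore converge to 1 uniformly as $N\to\infty$. Take $N$ so large that, with probability $1-o(1)$, the probabilities above sum to at most 1 for all $\omega$. On the remaining event, let the channel always erase.

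For a classifier with mean output $h$, put $h_i=(h(i,1)-h(i,-1))/2\in[-1,1]$. Its correlation with $y$, given $\omega$, is
$$
\frac1{6N}\sum_ih_i\big(\pi_i(\omega)-\pi_i'(\omega)+\Delta/2-t_i\psi(\omega)\big).\tag{12}
$$
For $h_i=1-t_i$, this converges uniformly to $\Delta/24$ as $N\to\infty$. Increasing $N$ if necessary proves part 1.

**Step 4: No learner succeeds.** By (9), the mean of (12) under $Q_\theta$ is
$$
\frac1{6N}\sum_ih_i\big(\langle\pi_i-\pi'_i,Q_\theta\rangle+\Delta(\tfrac12-t_i)\big).
$$
For the first term, $\mathbb E|\langle\pi_i-\pi_i',Q_\theta\rangle|=O(M^{-1/2})=o(1)$.

Outside an event of probability $o(1)$, the training distributions are determined by the vectors
$$V_i=\big(\langle\pi_i,P_e\rangle,\ \langle\pi'_i,P_e\rangle+t_is_e\big)_{e\le E}.$$
We may therefore treat each $h_i$ as a function of the shifts and of $V_1,\dots,V_N$. Given the shifts, the pairs $(V_i,t_i)$ are independent. By Step 2, the two conditional laws of $V_i$ given $t_i$ have expected total variation distance $o(1)$. Hence $\mathbb E[h_i(\frac12-t_i)]=o(1)$, uniformly in $i$.

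The learner's expected correlation with $y$ in $Q_\theta$ is thus $o(1)$, which proves part 2. ∎
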